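# Near-Optimal Reach-Avoid Control of Linear Systems From Noise Samples: Two-Sided Certificates and Their Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal abstractions can certify, from samples of an unknown noise distribution, a lower bound on the probability that a controller satisfies a reach-avoid property. Such a bound does not say how much better another controller could do. We address this question for known linear dynamics with $p$ continuous inputs, i.i.d. additive noise, polyhedral constraints, a bounded safe set and a finite horizon $K$. We compute a controller and an interval that contains both its satisfaction probability and the optimum over all controllers, with a confidence that does not depend on any partition.

Up to logarithms and factors polynomial in the dimensions and the horizon, $(p+1)^K/\varepsilon^2$ samples give an interval of width $\varepsilon$ for every noise distribution. If the one-dimensional marginals of the noise have densities at most $\rho$, then $(p+1)^K$ can be replaced by a factor logarithmic in $\rho$, in the size of the safe set and in the growth of the dynamics. For accuracies below a constant times $(pK)^{-2}$, we prove that neither the base $p+1$ nor the logarithmic dependence on $\rho$ can be improved, even for a convex goal without obstacles. For infinite horizons, our lower bound converges to the optimum under every noise distribution.

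## 1. Introduction

**Control from noise samples.** A reach-avoid property asks a system to arrive in a goal region without first leaving a safe region. Under process noise, a controller meets this requirement only with some probability. The noise distribution is often available only through samples, so both the controller and its guarantee must be derived from data.

**The guarantee for interval MDPs.** Badings et al. (2023) solve this problem for controllable linear systems. They fix a partition of the state space and finitely many target points, and build an interval Markov decision process (iMDP) with states $S$ and actions $Act$. Their main correctness result (Theorem 2) is a probably approximately correct (PAC) guarantee. If each transition interval has confidence $1-\beta$, then the robust value of the iMDP is a lower bound on the satisfaction probability of the derived controller, with confidence $1-\beta|Act||S|$.

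**What remains open.** This guarantee is one-sided. The upper value of the iMDP only concerns controllers that the abstraction can represent, and these may be far from optimal at every sample size (see Example 1). Gracia and Lahijanian (2026b) recently gave a data-driven refinement scheme that terminates with a certified near-optimal controller, assuming finitely many inputs and a bounded transition density. We ask for explicit, optimal sample sizes with a continuum of inputs, both with and without a density.

> **Problem statement.** Given a linear system and samples of its noise, compute a controller and an interval of width $\varepsilon$ that, with a prescribed confidence, contains both the satisfaction probability of this controller and the best achievable one. Determine how many samples this takes.

**Two-sided certificates.** We run a Bellman recursion on the samples and maximize over the whole input set. Its value yields an upper confidence bound on the optimum. Simulating the resulting controller on further samples yields a lower bound. Neither step takes a union bound over states or actions.

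**Sample complexity.** The width of the interval depends on how many hyperplanes are needed to describe the value functions. Each Bellman step multiplies the logarithm of this number by at most about $p+1$. If the noise has bounded marginal densities, a grid can cap this growth. To show that the growth is real, we make a linear system check an interactive proof about the digits of its first input.

**Contributions.** For known linear dynamics, i.i.d. noise, polyhedral constraints and a bounded safe set, we prove the following.

1. For finite horizons, we obtain a two-sided certificate with confidence $1-2\beta$ (Theorem 1). It needs neither controllability nor any regularity of the noise, and it can be combined with the iMDP certificate at no loss of confidence (Corollary 2).
2. We bound its width for arbitrary noise and for noise with bounded marginal densities (Theorem 2). For infinite horizons, the lower end converges to the optimum (Corollary 3).
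3. For accuracies below a constant times $(pK)^{-2}$, we prove lower bounds that match both resulting sample sizes up to polynomial factors in $p$ and $K$ and logarithms (Theorem 3). Exponentially many samples are needed even for convex problems with descriptions of polynomial length (Proposition 1).

## 2. Foundations and Outline

A function on a Euclidean space is *$h$-simple* if its value depends only on the signs ($-$, $0$ or $+$) of at most $h$ affine functions. A set is $h$-simple if its indicator is, and *semilinear* if it is $h$-simple for some $h$. Norms are Euclidean unless stated otherwise. We write $\tilde O(X)$ for $O(X\ln(2+X))$.

### 2.1 Linear Dynamical Systems

We study the system
$$x_{k+1}=Ax_k+Bu_k+q_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U\subseteq\mathbb R^p,\quad p\ge1. \tag{1}$$
The matrices $A,B$ and the vectors $q_k$ are known. The $w_k$ are i.i.d. with an unknown Borel distribution $\mu$. A *controller* chooses each $u_k\in\mathcal U$ as a Borel function of $x_0,\dots,x_k$.

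### 2.2 Problem Statement

Fix disjoint goal and safe regions $\mathcal X_G,\mathcal X_S$. A trajectory satisfies the reach-avoid property if, for some $k\le K$, we have $x_k\in\mathcal X_G$ and $x_0,\dots,x_{k-1}\in\mathcal X_S$. The horizon $K\ge1$ is finite except in Sect. 4.4.

Let $\mathit{Pr}^\psi(x)$ be the satisfaction probability under controller $\psi$ from initial state $x$, and let $\mathit{Pr}^\star(x)=\sup_\psi\mathit{Pr}^\psi(x)$. We put $\kappa=\max_{0\le k\le K}\|A^k\|$.

**Assumption 1.** The set $\mathcal U$ is nonempty and $m$-simple. Membership in $\mathcal X_G$ and $\mathcal X_S$ is determined by the signs of $m\ge1$ affine functions $f_1,\dots,f_m$ with unit gradients. The set $\mathcal X_S$ lies in an axis-parallel cube of side $D$.

This covers finite unions of polytopes, so the regions need not be convex. The next condition is used only where we say so.

**Definition 1.** The noise is *$\rho$-regular* if $\mu\{w: f_i(w)\in I\}\le\rho|I|$ for every $i$ and every interval $I$.

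It suffices that all one-dimensional marginals of $\mu$ have densities at most $\rho$.

Given $x_0$ and $N$ independent samples from $\mu$, we seek a controller $\phi$ and numbers $\underline p,\bar p$ with $\bar p-\underline p\le\varepsilon$ such that, with high confidence,
$$\underline p\le \mathit{Pr}^\phi(x_0)\le\mathit{Pr}^\star(x_0)\le\bar p. \tag{2}$$
A threshold $\eta\le\underline p$ is then met by $\phi$, and a threshold $\eta>\bar p$ is met by no controller.

**Example 1 (Fixed target points).** Let $K=1$, $x_1=u_0+w_0$, $\mathcal U=[-2,2]$ and $\mathcal X_G=[0,1]$, and start in a safe state. Given finitely many target points, choose $a\in[0,1]$ and $0<t<1/4$ so that all of them are farther than $t$ from $-a$. Let $\mu$ be uniform on $[a,a+t]\cup[a+1-t,a+1]$. The input $-a$ succeeds surely, whereas each target point succeeds with probability at most $1/2$.

### 2.3 Outline

Sect. 3 constructs the abstraction and the controller. Sect. 4 proves (2) and bounds the width. Sect. 5 states the lower bounds, and Sect. 6 discusses related work. The longer proofs are in the appendices.

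## 3. Sample-Based Abstraction

Let $N\ge2K$ and $L=\lfloor N/(2K)\rfloor$. We use $K$ batches $w_k^{(1)},\dots,w_k^{(L)}$, for $k=0,\dots,K-1$, to synthesize the controller. Another $KL$ samples are reserved for validation.

### 3.1 State Space Discretization

Choose a *resolution* $g\in\{1,2,\dots\}\cup\{\infty\}$. For finite $g$, cut the cube of Assumption 1 into $g^n$ equal boxes, assigning points on a cut to its upper side. Let $R(x)$ be the box that contains $x$. For $g=\infty$, put $R(x)=\{x\}$.

Starting from $V_K=\mathbf 1_{\mathcal X_G}$, define
$$Q_k(x,u)=\frac1L\sum_{i=1}^L V_{k+1}\big(Ax+Bu+q_k+w_k^{(i)}\big),$$
$$V_k(x)=\begin{cases}1&x\in\mathcal X_G,\\ \max\{Q_k(x',u):x'\in R(x),\ u\in\mathcal U\}&x\in\mathcal X_S,\\0&\text{otherwise.}\end{cases}\tag{3}$$
The maximum is attained because $Q_k$ takes finitely many values. The function $V_{k+1}$ is independent of batch $k$.

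### 3.2 Size of the Abstraction

Even for $g=\infty$, each $V_k$ is constant on the cells of a finite partition, which the samples determine. The following lemma, proved in Appendix A, controls its size.

**Lemma 1.** Given $h$ affine functions of $(x,u)$ with $u\in\mathbb R^p$, the set of sign vectors that they attain as $u$ varies is an $h^{p+1}$-simple function of $x$.

**Lemma 2.** For all samples, $V_k$ is $h_k$-simple, where the $h_k$ do not depend on the samples. For finite $g$ we can take $h_k=m+ng$. For $g=\infty$ we can take $h_k$ such that
$$\ln(9L^2h_k)\le(p+1)^{K-k}\ln(9L^2m).$$

*Proof.* For finite $g$, use $f_1,\dots,f_m$ and the cuts of the grid.

For $g=\infty$, put $h_K=m$ and $h_k=(3Lh_{k+1})^{p+1}$. The pair $(Q_k(x,u),\mathbf 1_{\mathcal U}(u))$ is $(Lh_{k+1}+m)$-simple. By Lemma 1, $V_k$ is determined by at most $(Lh_{k+1}+m)^{p+1}+m\le h_k$ affine functions. Since $p\ge1$, we have $9L^2h_k\le(9L^2h_{k+1})^{p+1}$, and the bound follows by induction. ∎

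### 3.3 The Controller

The controller $\phi$ keeps a *virtual state* $\tilde x_k$, with $\tilde x_0=x_0$. While $\tilde x_k\in\mathcal X_S$, it takes a maximizer $(x_k',u_k)$ of (3) at $\tilde x_k$ and applies $u_k$. It then recovers $w_k$ from (1) and sets
$$\tilde x_{k+1}=Ax_k'+Bu_k+q_k+w_k. \tag{4}$$
Once $\tilde x_k$ leaves $\mathcal X_S$, it applies a fixed input. For $g=\infty$ we have $\tilde x_k=x_k$, so $\phi$ is a time-varying state feedback until the property is decided.

**Remark 1 (Measurability).** Treating the samples as additional variables in Lemma 1 shows that the set of maximizers is jointly semilinear in the state and the samples. Every semilinear relation admits a piecewise affine selection on its domain, by definable choice (van den Dries, 1998, Ch. 6). We fix such a selection. The suprema of Borel functions used below are universally measurable.

## 4. Two-Sided PAC Certificates

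### 4.1 Bounds for the Satisfaction Probability

Arrange the validation samples into $L$ noise sequences of length $K$. Let $\hat p$ be the fraction of them on which system (1), started in $x_0$ and controlled by $\phi$, satisfies the property. For $\beta\in(0,1/2]$, define
$$r=\sqrt{\frac{\ln(1/\beta)}{2L}},\qquad \underline p=\hat p-r,\qquad \bar p=V_0(x_0)+r.$$

**Theorem 1 (Soundness).** Under Assumption 1, for every noise distribution and every resolution $g$, the inequalities (2) hold with probability at least $1-2\beta$.

*Proof.* The validation samples are independent of $\phi$. By Hoeffding's inequality, $\underline p>\mathit{Pr}^\phi(x_0)$ has probability at most $\beta$.

For the upper bound, fix a controller $\psi$ that does not depend on the samples. Let $Y$ be the fraction of the $L^K$ sequences $(w_0^{(i_0)},\dots,w_{K-1}^{(i_{K-1})})$ on which $\psi$ succeeds. Because $x\in R(x)$, backward induction in (3) gives $Y\le V_0(x_0)$.

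We use the averaging argument of Hoeffding (1963, Sect. 5). For a shift $o\in\mathbb Z_L^K$, let $Y_o$ be the fraction of successes among the $L$ sequences with indices $i_k=i+o_k \bmod L$, for $i\in\mathbb Z_L$. These sequences share no samples, so $Y_o$ is a mean of $L$ independent Bernoulli variables with parameter $\mathit{Pr}^\psi(x_0)$. Moreover, $Y$ is the average of the $Y_o$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,e^{t(\mathit{Pr}^\psi(x_0)-Y)}\le e^{t^2/(8L)}\qquad(t>0).$$
Hence $\bar p<\mathit{Pr}^\psi(x_0)$ has probability at most $e^{-2Lr^2}=\beta$.

Finally, take controllers whose satisfaction probabilities increase to $\mathit{Pr}^\star(x_0)$. The corresponding events increase to $\{\bar p<\mathit{Pr}^\star(x_0)\}$, which therefore also has probability at most $\beta$. ∎

### 4.2 Tightness of the Certificate

**Lemma 3.** Let $V\colon\mathbb R^n\to[0,1]$ be a fixed $h$-simple function with $h\ge1$, and let $w^{(1)},\dots,w^{(L)}$ be independent samples from $\mu$. With probability at least $1-\beta$,
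$$\sup_{d\in\mathbb R^n}\Big|\frac1L\sum_i V(d+w^{(i)})-\int V(d+w)\,\mu(\mathrm dw)\Big|\le r+\sqrt{\frac{2n\ln(6Lh)}L}.$$

*Proof.* Any $H$ affine functions on $\mathbb R^n$ attain at most $\sum_{i\le n}2^i\binom Hi\le(2H+1)^n$ sign vectors. For fixed samples, the vector $(V(d+w^{(i)}))_i$ thus takes at most $\Pi=(2Lh+1)^n$ values as $d$ varies.

Apply symmetrization to $V-\frac12$, followed by the maximal inequality for finitely many sub-Gaussian variables. This bounds the expected supremum by $\sqrt{2\ln(2\Pi)/L}$, and $2\Pi\le(6Lh)^n$. Changing one sample changes the supremum by at most $1/L$, so the bounded differences inequality completes the proof. See Boucheron et al. (2013) for these three tools. ∎

**Theorem 2 (Near-optimality).** Under Assumption 1, consider either of the following cases.

(a) The noise is arbitrary, $g=\infty$, and
$$\Gamma=5\sqrt{\frac{n(p+1)^{K-1}\ln(9L^2m)}L}.$$

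(b) The noise is $\rho$-regular, $g$ is finite, and
$$\Gamma=K\sqrt{\frac{2n\ln\big(6L(m+ng)\big)}L}+\frac{K^2m\sqrt n\,\kappa\rho D}{g}.$$

Then, with probability at least $1-(K+1)\beta$, we have $\bar p-\underline p\le(K+3)r+\Gamma$ and, for all initial states $x$ simultaneously,
$$V_0(x)-Kr-\Gamma\le\mathit{Pr}^\phi(x)\le\mathit{Pr}^\star(x)\le V_0(x)+Kr+\Gamma. \tag{5}$$

*Proof.* Let $\Delta_k$ be the supremum in Lemma 3 for $V_{k+1}$ and batch $k$, and put $\Delta=\sum_{k<K}\Delta_k$. Conditioning on the later batches and applying Lemma 3 gives, with probability at least $1-K\beta$,
$$\Delta\le Kr+\sum_{k<K}\sqrt{2n\ln(6Lh_{k+1})/L}.$$
In case (a), Lemma 2 bounds the last sum by a geometric series, which is at most $\Gamma$ because $\sqrt2/(1-2^{-1/2})<5$. In case (b), the sum equals the first term of $\Gamma$.

Replacing the average in $Q_k$ by an integral over $\mu$ changes it by at most $\Delta_k$, uniformly in $(x,u)$. Backward induction now has two consequences:

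- Under any controller, the probability of succeeding from state $x_k$ at time $k$ is at most $V_k(x_k)+\sum_{j\ge k}\Delta_j$, whatever the history.
- The virtual trajectory (4), which uses a maximizer at each step, succeeds from $\tilde x_k$ with probability at least $V_k(\tilde x_k)-\sum_{j\ge k}\Delta_j$.

The first gives the upper bound in (5). In case (a) the virtual and real trajectories agree, so the second gives the lower bound.

In case (b), as long as $\tilde x_0,\dots,\tilde x_k\in\mathcal X_S$, we have
$$x_{k+1}-\tilde x_{k+1}=\sum_{j\le k}A^{k+1-j}(\tilde x_j-x_j').$$
This vector has norm at most $\tau=K\kappa\sqrt nD/g$, and it is determined before $w_k$ is drawn. Given the past, $f_i$ can have different signs at $x_{k+1}$ and $\tilde x_{k+1}$ only if $f_i(w_k)$ lies in a fixed interval of length at most $\tau$. The two trajectories therefore have different outcomes with probability at most $Km\rho\tau$, which is the second term of $\Gamma$. This proves (5).

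Except with a further probability $\beta$, we have $\hat p\ge\mathit{Pr}^\phi(x_0)-r$. Then
$$\bar p-\underline p\le V_0(x_0)-\mathit{Pr}^\phi(x_0)+3r\le(K+3)r+\Gamma.\qquad∎$$

**Corollary 1 (Sample sizes).** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. We obtain (2) and $\bar p-\underline p\le\varepsilon$, with probability at least $1-(K+3)\beta$, from
$$N=\tilde O\left(\frac{Kn(p+1)^{K-1}\ln(2m)+K^3\ln(1/\beta)}{\varepsilon^2}\right)\tag{6}$$
samples for arbitrary noise, and from
$$N=\tilde O\left(\frac{K^3n\ln\big(2m(1+\kappa\rho D)\big)+K^3\ln(1/\beta)}{\varepsilon^2}\right)\tag{7}$$
samples for $\rho$-regular noise.

*Proof.* Take $g=\infty$ for (6) and $g=\lceil3K^2m\sqrt n\,\kappa\rho D/\varepsilon\rceil$ for (7). Choose $L$ so that each remaining term of the width is at most $\varepsilon/3$, and combine Theorems 1 and 2. ∎

**Remark 2 (Unknown $\rho$).** Given $N$ and $\varepsilon$, one may choose the largest $g$ for which the first term of $\Gamma$ in case (b) is at most $\varepsilon/3$. The conclusion of Corollary 1 then holds whenever $N$ reaches the size in (7) for the true $\rho$. Soundness holds regardless.

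**Remark 3 (Computation).** For finite $g$, each maximization in (3) ranges over the cells of an arrangement of $O(L(m+ng))$ hyperplanes in $\mathbb R^{n+p}$. For fixed $n$ and $p$, the total number of cells is polynomial in $K,L,m,g$. For $g=\infty$, our bound on this number is doubly exponential in $K$, so case (a) is a statistical result rather than a practical algorithm.

### 4.3 Combination With iMDP Abstractions

**Corollary 2.** Suppose that Assumption 1 and the hypotheses of Badings et al. (2023, Theorem 2) hold. Build their iMDP from the same $N$ samples, using the intervals as stated in their Theorem 1, at overall confidence $1-\alpha$. Run our method with $\beta=\alpha/4$, and keep the larger of the two lower bounds together with its controller. Then (2) holds with probability at least $1-\alpha$.

*Proof.* Let $\beta'=\alpha/(|Act||S|)$. The endpoints of their intervals set each binomial tail to $\beta'/(2N)$. These are Clopper–Pearson intervals with failure probability at most $\beta'/N$, a connection observed by Meggendorfer et al. (2024). Their union bound therefore gives a failure probability of at most $\alpha/N\le\alpha/2$. Theorem 1 adds at most $\alpha/2$. ∎

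At the same sample size and confidence, the combined lower bound is thus never below that of the iMDP, and the width bound of Theorem 2 still applies.

### 4.4 Infinite-Horizon Properties

**Corollary 3.** Consider the infinite-horizon property under Assumption 1. Run the method with $g=\infty$, $\beta=N^{-2}$ and horizon $K_N=\lfloor\ln N/(2\ln(p+1))\rfloor$, for $N\ge(p+1)^2$. For every noise distribution, $\underline p\le\mathit{Pr}^\phi(x_0)$ with probability at least $1-N^{-2}$, and $\underline p\to\mathit{Pr}^\star(x_0)$ almost surely as $N\to\infty$.

*Proof.* Success within $K_N$ steps implies eventual success, however $\phi$ is continued. This gives the first claim. The finite-horizon optima increase to $\mathit{Pr}^\star(x_0)$, because the suprema over horizons and controllers commute. Since $(p+1)^{K_N}\le\sqrt N$, the width bound in Theorem 2 tends to zero. The failure probabilities $(K_N+3)N^{-2}$ are summable, so the Borel–Cantelli lemma applies. ∎

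A valid upper certificate cannot converge in the same way. Let $x_{k+1}=w_k$, $\mathcal X_S=[-1,1]$ and $\mathcal X_G=[2,3]$. Uniform noise on $\mathcal X_S$ gives optimum $0$. Moving an arbitrarily small mass to $\mathcal X_G$ gives optimum $1$, while changing the distribution of $N$ samples arbitrarily little.

## 5. Lower Bounds on the Number of Samples

Call a possibly randomized algorithm *$\varepsilon$-accurate* on a class of noise distributions if, for each of them, it returns with probability at least $3/4$ a controller with $\mathit{Pr}^\phi(x_0)\ge\mathit{Pr}^\star(x_0)-\varepsilon$. It need not give a certificate, and its running time is unrestricted.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds. For all integers $p\ge1$, $K\ge3$ and $1\le T\le(p+1)^{K-2}$, there are a problem satisfying Assumption 1 and a number $\rho$ with these properties.

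1. The pair $(A,B)$ is controllable, $n=3pK$, $\kappa=1$ and $\mathcal U=[0,1]^p$.
2. The goal is a convex polytope, $\mathcal X_G\cup\mathcal X_S$ is a cube, and $\ln m\le CpK^2$.
3. We have $\ln(1+\rho D)\le2T+Cp^2K^3$.
4. For $0<\varepsilon\le c/(pK)^2$, every algorithm that is $\varepsilon$-accurate on the $\rho$-regular distributions with a density needs
$$N\ge\frac{c\,T}{p^4K^7\varepsilon^2}.$$

The proof is in Appendix B. With $T=(p+1)^{K-2}$, the theorem matches (6), so the base $p+1$ is exact. With smaller $T$, it matches (7). Consider problems with $\kappa=1$ and with $n$ and $m$ as above, let $\ln(1+\rho D)$ exceed a fixed polynomial in $p$ and $K$, and let $\varepsilon\le c/(pK)^2$. The worst-case sample complexity at constant confidence is then
$$\frac{\min\{(p+1)^K,\ \ln(1+\rho D)\}}{\varepsilon^2},$$
up to factors polynomial in $p$, $K$ and $\ln(1/\varepsilon)$.

**Idea of the construction.** The first input is a real number whose digits encode many binary predictions. The noise then selects a position and a label, and the controller gains if the prediction at that position is correct. A polytope with so few facets cannot read the digit directly. Instead, the controller states the digit and proves that a certain large number is an integer. In each step, it uses its $p$ inputs to cut this number into $p+1$ blocks, and the noise merges them into one number of about the length of a block.

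The polytope in Theorem 3 has exponentially many facets and very large coefficients. The next result, proved in Appendix C, shows that exponential growth does not rely on either feature.

**Proposition 1.** For each $K\ge3$, there is a problem with $\mathcal U=[0,1]^3$ in which the goal is a convex polytope, $\mathcal X_G\cup\mathcal X_S$ is a cube, and all data have total bit length polynomial in $K$, such that the following holds for an absolute constant $c>0$. For $0<\varepsilon\le c/K^2$, every algorithm that is $\varepsilon$-accurate on the finitely supported distributions needs $N\ge c\,2^K/(K^7\varepsilon^2)$.

## 6. Related Work

**Tighter uncertainty sets.** Meggendorfer et al. (2024) show that Clopper–Pearson intervals improve on those of Badings et al. (2023). Gracia et al. (2024) add constraints on clusters of successor states and treat nonlinear dynamics. Nazeri et al. (2026) use holdout data to obtain a confidence independent of the number of regions, for unknown dynamics and a known bound on the noise density. These works concern sound bounds on a given finite model or controller.

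**Optimality of abstractions.** Gracia and Lahijanian (2026a) study when refinement converges to the optimum. Their data-driven method (2026b) is the closest in aim to ours. It allows unknown nonlinear Lipschitz dynamics and temporal logic specifications, and is more general in these respects. It assumes finitely many inputs and a bounded density. We remove both assumptions for known linear dynamics and give matching upper and lower bounds on the sample size. Driving a virtual state by the observed noise, as in (4), is a standard refinement device (Haesaert et al., 2017).

**Sample average approximation.** Pairing an optimistic sample optimum with independent validation is due to work in stochastic programming (Mak et al., 1999; Shapiro, 2003), and Theorem 1 adapts this idea. The familiar exponential cost of multistage sampling (Shapiro & Nemirovski, 2005) counts the leaves of a scenario tree. Our lower bounds count the noise samples themselves and allow arbitrary reuse. For finite discounted models with i.i.d. exogenous inputs, Pla et al. (2026) obtain minimax rates polynomial in the effective horizon. Proposition 1 shows that such rates do not extend to continuous inputs.

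**Counting sign patterns.** Lemma 1 is a quantitative form of linear quantifier elimination (see Weispfenning, 1988). Deriving uniform convergence from sign patterns follows Goldberg and Jerrum (1995). Storing many labels in the digits of one parameter is the bit-extraction technique (see Bartlett et al., 1998).

**Interactive proofs.** Ivanov and de Rougemont (1999) showed that real-valued messages make verifiers with only addition and comparison unexpectedly powerful. Appendix C adapts the halving protocol of Pietrzak (2019) to $\mathbb R/\mathbb Z$. The use of a highly divisible multiplier to handle errors of small order is borrowed from statistically sound proofs of exponentiation (Hoffmann et al., 2022). Our contribution is to turn these ideas into sample lower bounds, with the exact base, for convex reach-avoid problems.

## 7. Concluding Remarks and Future Work

For known linear systems with polyhedral constraints, a bounded safe set and a finite horizon, i.i.d. noise samples suffice to certify near-optimality among all controllers. The worst-case cost is governed by the smaller of $(p+1)^K$ and the logarithm of the density bound.

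**Polynomial factors.** We have not optimized the powers of $K$ and $p$, and our bounds differ by such factors. We also do not settle whether convex problems need exponentially many samples at a constant accuracy.

**Implementation.** We report no experiments. The finite-resolution method scales exponentially with the state dimension, and adaptive partitions are a natural next step.

## Appendix A. Proof of Lemma 1

We use Theorem 22.6 of Rockafellar (1970). Let $\mathcal L$ be a subspace of $\mathbb R^h$, and let $I_1,\dots,I_h$ be nonempty real intervals. Then $\mathcal L$ misses $\prod_iI_i$ if and only if some *elementary* vector $v\in\mathcal L^\perp$ satisfies $v^\top t>0$ for all $t\in\prod_iI_i$. An elementary vector is a nonzero vector with inclusion-minimal support.

Write the given functions as $c_i(x)+b_i^\top u$, and let $\mathcal L=\{(b_i^\top u)_i:u\in\mathbb R^p\}$. The support of an elementary vector of $\mathcal L^\perp$ indexes a minimal linearly dependent family of the $b_i$. It therefore has at most $p+1$ elements, and it determines the vector up to scaling. Up to scaling, there are thus at most $h^{p+1}$ elementary vectors.

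A sign vector corresponds to intervals $I_i$, each equal to $(-\infty,0)$, $\{0\}$ or $(0,\infty)$. It is attained at $x$ if and only if $\mathcal L$ meets $\prod_i(I_i-c_i(x))$. This fails if and only if, for some elementary $v$, every element of $\sum_iv_iI_i$ exceeds $v^\top c(x)$.

The set $\sum_iv_iI_i$ is $\{0\}$, an open half-line starting at $0$, or $\mathbb R$. The condition therefore depends on $x$ only through the signs of the affine functions $v^\top c(x)$. ∎

## Appendix B. Proof of Theorem 3

Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer. Put
$$s=p+1,\quad R=K-2,\quad M=2R,\quad F=M!,$$
$$\ell=\lceil\log_2(20F^R)\rceil,\quad\theta=2^{-\ell},\quad J=\lceil T/\ell\rceil.$$
Then $\theta\le1/40$ and $\ell=O(K^3)$. Positions $j$ range over $\{0,\dots,J-1\}$, so $\ell j<T$.

### B.1 Encoding Labels in One Input

For a label $b\in\{0,1\}$, let $I_b=[4b\theta,(4b+2)\theta]$. For $\sigma\in\{0,1\}^J$, define
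$$d_\sigma=\sum_j(4\sigma_j+1)\theta^{j+1}\in[0,1).$$
The fractional part of $2^{\ell j}d_\sigma$ is within $5\theta^2/(1-\theta)\le\theta/4$ of the center of $I_{\sigma_j}$.

For any real $d$, call $b$ *defensible* at $j$ if some $y\in I_b$ satisfies $\|F^R(2^{\ell j}d-y)\|_{\mathbb Z}\le\theta/2$. At most one label is defensible. Otherwise some $y\in I_0$ and $y'\in I_1$ would satisfy $\|F^R(y'-y)\|_{\mathbb Z}\le\theta$, whereas
$$2\theta\le F^R(y'-y)\le6\theta F^R<1/2.$$
Let $\hat\sigma_j(d)=1$ if label $1$ is defensible at $j$, and $\hat\sigma_j(d)=0$ otherwise. A label different from $\hat\sigma_j(d)$ is then never defensible.

For $\gamma\in(0,1/2]$, let $\pi_\sigma$ be the distribution of a pair $(j,b)$ in which $j$ is uniform and $b=\sigma_j$ with probability $(1+\gamma)/2$. The next lemma is the argument of Assouad (1983).

**Lemma 4.** Let $0<\varepsilon\le\lambda/16$ and $\gamma=8\varepsilon/\lambda$. Suppose that a sample from $\mu_\sigma$ is generated from one draw of $\pi_\sigma$ by a randomized rule that does not depend on $\sigma$. Suppose also that, for some constant $\omega$, under each $\mu_\sigma$,
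$$\mathit{Pr}^\star(x_0)\ge\omega+\lambda\,\pi_\sigma\{b=\sigma_j\},\qquad \mathit{Pr}^\psi(x_0)\le\omega+\lambda\,\pi_\sigma\{b=\hat\sigma_j(d)\}\tag{8}$$
for every controller $\psi$, where $d$ is the first coordinate of its first input. Then every algorithm that is $\varepsilon$-accurate on $\{\mu_\sigma\}$ needs $N>J\lambda^2/(1536\,\varepsilon^2)$.

*Proof.* Suppose that $N\le J\lambda^2/(1536\,\varepsilon^2)=J/(24\gamma^2)$. If $\sigma$ and $\sigma'$ differ in one position, the Kullback–Leibler divergence between $\pi_\sigma^N$ and $\pi_{\sigma'}^N$ is
$$\frac NJ\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}J\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. For uniformly random $\sigma$, each $\hat\sigma_j(d)$ obtained from the algorithm is therefore wrong with probability at least $3/8$.

The fraction of wrong positions then exceeds $1/8$ with probability at least $(3/8-1/8)/(7/8)>1/4$. On this event, (8) gives $\mathit{Pr}^\star(x_0)-\mathit{Pr}^\phi(x_0)>\lambda\gamma/8=\varepsilon$. So for some $\sigma$ the algorithm fails with probability greater than $1/4$. ∎

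### B.2 A Game That Checks a Digit

**Lemma 5.** Let $E=\sum_lc_le_l$ with real $e_l$ and integers $c_l$ satisfying $\sum_l|c_l|\le\Lambda$. Let $q$ be an integer and $\delta\ge0$, and suppose that $\|qFE\|_{\mathbb Z}>2F\Lambda\delta$. If the $\chi_l$ are independent and uniform on $\{1,\dots,M\}$, then $\|q\sum_l\chi_le_l\|_{\mathbb Z}\le\delta$ has probability at most $1/M$.

*Proof.* By the triangle inequality, $\|qFe_l\|_{\mathbb Z}>2F\delta$ for some $l$. Fix all $\chi_{l'}$ with $l'\ne l$. If two values $\chi\ne\chi'$ of $\chi_l$ both gave the event, then $\|q(\chi-\chi')e_l\|_{\mathbb Z}\le2\delta$. Multiplying by the integer $F/|\chi-\chi'|$ would give $\|qFe_l\|_{\mathbb Z}\le2F\delta$, a contradiction. ∎

Define
$$a=\lceil\log_2(sM)\rceil,\quad W_i=2^{\lceil T/s^i\rceil+a},\quad Z=2^{2a+1},\quad\lambda=\frac1{2Z+1},$$
$$\delta_0=\theta/2,\qquad\delta_i=\delta_{i-1}/(2FsW_i^p).$$
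Since $Z\le8(sM)^2$, we have $\lambda\ge1/(65s^2K^2)$. A player faces the following game, in which all random draws are independent.

1. The player names $d\in[0,1]$, sees $(j,b)\sim\pi_\sigma$, and names $y\in[0,1]$. Put $E_0=2^{\ell j}d-y$.
2. In round $i=1,\dots,R$, the player names $z\in[0,1]^p$. Put $e_l=W_iz_l$ for $1\le l\le p$, and define $e_0$ by $E_{i-1}=\sum_{l=0}^pW_i^{\,l}e_l$. A uniform *challenge* $\chi\in\{1,\dots,M\}^s$ is then revealed, and $E_i=\sum_{l=0}^p\chi_le_l$.
3. A *test* is drawn. With probability $\lambda$, it sets $\Phi=(y-(4b+1)\theta)/\theta$. For each $v\in\{0,\dots,Z-1\}$, with probability $2\lambda$, it sets $\Phi=(E_R-v)/\delta_R$.

**Lemma 6.** (i) Some strategy achieves $|\Phi|\le1/4$ with probability at least $2\lambda+\lambda\,\pi_\sigma\{b=\sigma_j\}$.

(ii) Every strategy that starts with $d$ achieves $|\Phi|\le1$ with probability at most $2\lambda+\lambda\,\pi_\sigma\{b=\hat\sigma_j(d)\}$.

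*Proof.* (i) Name $d_\sigma$, and let $y$ be the fractional part of $2^{\ell j}d_\sigma$. Then $E_0$ is an integer in $[0,2^T)\subseteq[0,W_1^s)$.

If $E_{i-1}$ is an integer in $[0,W_i^s)$, choose $z$ so that $e_0,\dots,e_p$ are its digits in base $W_i$. Then $E_i$ is an integer with
$$0\le E_i<2^aW_i\le W_{i+1}^s,$$
where we used $s\lceil T/s^{i+1}\rceil\ge\lceil T/s^i\rceil$ and $s\ge2$. Because $T\le s^R$, we end with $E_R<2^aW_R=Z$. The test with $v=E_R$ thus gives $\Phi=0$. The first test gives $|\Phi|\le1/4$ whenever $b=\sigma_j$.

(ii) Condition on $(j,b)$ and $y$. Since $\delta_R<1/2$, at most one value of $v$ gives $|\Phi|\le1$. The probability in question is therefore at most $3\lambda$, and at most $2\lambda$ if $y\notin I_b$.

It remains to treat $b\ne\hat\sigma_j(d)$ and $y\in I_b$. Here $b$ is not defensible, so $\|F^RE_0\|_{\mathbb Z}>\delta_0$. Apply Lemma 5 in round $i$ with $q=F^{R-i}$, $\Lambda=sW_i^p$ and $\delta=\delta_i$. It shows that $\|F^{R-i+1}E_{i-1}\|_{\mathbb Z}>\delta_{i-1}$ implies $\|F^{R-i}E_i\|_{\mathbb Z}>\delta_i$, except with conditional probability at most $1/M$.

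Hence $\|E_R\|_{\mathbb Z}\le\delta_R$ has probability at most $R/M=1/2$. The total probability is at most $\lambda+2\lambda\cdot\frac12=2\lambda$. ∎

### B.3 Embedding the Game in a Linear System

**Dynamics.** The state consists of $3K$ blocks in $\mathbb R^p$. The matrix $A$ moves each block to the next one, discarding the last, and $B$ writes the input into block 1. This pair is controllable, and $\kappa=1$. Put $q_k=0$, $x_0=0$ and $\mathcal U=[0,1]^p$.

**Noise.** A *symbol* consists of a pair $(j,b)$, a challenge and a test, drawn independently as in the game. Number the possible symbols $1,\dots,\Xi$, where $\Xi=2JM^s(Z+1)$. Then $\ln\Xi=O(pK)$.

Under $\mu_\sigma$, the noise $w_k$ adds a random symbol $\xi_k$ to the first coordinate of block $K+1$, and $\xi_k^2$ to the first coordinate of block $2K+1$. It also adds an independent perturbation $\nu_k$ that is uniform on $[-\zeta,\zeta]^n$, with $\zeta$ chosen below.

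Without perturbations, $x_K$ holds $u_k$, $\xi_k$ and $\xi_k^2$ in blocks $K-k$, $2K-k$ and $3K-k$, respectively. For a state $x$, denote the first coordinates of the last two of these blocks by $\operatorname{lin}_k(x)$ and $\operatorname{sq}_k(x)$. Up to time $K$, the perturbations change each coordinate by at most $K\zeta$.

**Playing the game.** Read $d$ and $y$ from the first coordinates of $u_0$ and $u_1$, and $(j,b)$ from $\xi_0$. In round $i$, let $z=u_{i+1}$ and take the challenge from $\xi_{i+1}$. Take the test from $\xi_{K-1}$.

A controller can recover past symbols from the states, so it can follow any Borel strategy. Conversely, after conditioning on the perturbations and on the unused parts of the symbols, every controller is a strategy, with the same $d$ under every conditioning.

**Goal region.** For a fixed symbol sequence $\varsigma\in\{1,\dots,\Xi\}^K$, the quantity $\Phi$ is an affine function of the inputs. We regard it as an affine function $\Phi_\varsigma$ of the first $K$ blocks of the state. Let $\Omega$ be the maximum of all $|\Phi_\varsigma|$ over $\mathcal U^K$, and put
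$$H_\varsigma(x)=\sum_{k<K}\big(\operatorname{sq}_k(x)-2\varsigma_k\operatorname{lin}_k(x)+\varsigma_k^2\big).$$
At the unperturbed final state, $H_\varsigma$ equals $\sum_k(\xi_k-\varsigma_k)^2$. This is $0$ for $\varsigma=\xi$ and at least $1$ otherwise.

Let $\mathcal X=[-1,\Xi^2+1]^n$, and define the convex polytope
$$\mathcal X_G=\Big\{x\in\mathcal X:\ \operatorname{lin}_0(x)\ge\tfrac12,\quad\pm\Phi_\varsigma(x)-\Omega H_\varsigma(x)\le\tfrac12\ \text{ for all }\varsigma\Big\}.$$
Put $\mathcal X_S=\mathcal X\setminus\mathcal X_G$. Then $m\le2\Xi^K+2n+1$, so $\ln m=O(pK^2)$.

Let $\Theta\ge1$ be the largest $\ell_1$-norm of the gradient of one of these defining inequalities, and set $\zeta=1/(4K\Theta)$. The perturbations then change each left-hand side by at most $1/4$. All states up to time $K$ lie in $\mathcal X$. No state before time $K$ lies in the goal, because $\operatorname{lin}_0\le1/4$ until then. At time $K$, the inequalities with $\varsigma\ne\xi$ hold automatically, and we obtain
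$$|\Phi|\le\tfrac14\ \Longrightarrow\ x_K\in\mathcal X_G\ \Longrightarrow\ |\Phi|\le1.$$

Lemma 6 now gives (8) with $\omega=2\lambda$. Since $J\ge T/\ell$, Lemma 4 gives the sample bound in item 4 for the family $\{\mu_\sigma\}$. The system and the regions do not depend on $\sigma$ or $\varepsilon$.

**Regularity.** Every $\mu_\sigma$ has a density. Each unit vector has a coordinate of magnitude at least $n^{-1/2}$, so every one-dimensional marginal has density at most $\rho=\sqrt n/(2\zeta)$. It remains to bound $\Theta$.

Let $C_i$ be the largest $\ell_1$-norm of $E_i$ as a linear form in the inputs. Then
$$C_0\le2^T+1,\qquad C_i\le M(C_{i-1}+2pW_1^s),\qquad W_1^s\le2^{T+s(a+1)}.$$
Hence $C_R\le2^Te^{O(p^2K^3)}$. Since $p\sum_{i\ge1}T/s^i=T$, we also have
$$1/\delta_R\le(2/\theta)\,(2Fs)^R\,2^{T+pR(a+1)}\le2^Te^{O(p^2K^3)}.$$
It follows that $\Omega$ and $\Theta$ are at most $4^Te^{O(p^2K^3)}$. With $D=\Xi^2+2$, this proves item 3 and completes the proof. ∎

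## Appendix C. Proof of Proposition 1

Keep $R,M,F,\ell,\theta,J$ and Sect. B.1, now with $T=2^R$. We modify the game so that large numbers are represented only implicitly.

**The game.** The player names $d_0=d\in[0,1]$, sees $(j,b)$, and names $y_0\in[0,1]$. Put $t_0=\ell j$, and define $t_i$ and $o_i\in\{0,1\}$ by the integer division $t_{i-1}=2t_i+o_i$. Then $t_R=0$.

In round $i$, the player names $z_i\in[0,1]$, sees a uniform challenge $(\chi_0,\chi_1)\in\{1,\dots,M\}^2$, and names $d_i,y_i\in[0,1]$. The *check values* are $d_R-y_R$ and, for each round,
$$\chi_12^{o_i}d_{i-1}+\chi_0z_i-d_i,\qquad\chi_1z_i+\chi_0y_{i-1}-y_i. \tag{9}$$
These $2R+1$ numbers lie in $[-1,3M]$.

At the end, one test is drawn. With probability $\lambda$, it asks whether $y_0\in I_b$. For each check value and each integer in $[-1,3M]$, with probability $2\lambda$, it asks whether the two are equal. Thus $1/\lambda=1+2(2R+1)(3M+2)=O(K^2)$.

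**Analysis.** Put $E_i=2^{t_i}d_i-y_i$. In round $i$, let
$$e_1=2^{t_i+o_i}d_{i-1}-z_i,\qquad e_0=2^{t_i}z_i-y_{i-1}.$$
Then $E_{i-1}=2^{t_i}e_1+e_0$. If both values in (9) are integers, then $E_i\equiv\chi_0e_0+\chi_1e_1\pmod1$.

A player who starts with $d_\sigma$ can take fractional parts at every move so that $E_0$, each $e_1$ and all values in (9) are integers. Inductively, every $E_i$ is an integer, including $E_R=d_R-y_R$. This gives the first inequality in (8) for the game, with $\omega=2\lambda(2R+1)$.

For an arbitrary player, the conditional probability of passing given $(j,b)$ and $y_0$ is at most $\omega+\lambda$, and at most $\omega$ if $y_0\notin I_b$. Suppose that $b\ne\hat\sigma_j(d)$ and $y_0\in I_b$. Then $F^RE_0\notin\mathbb Z$. If all check values are integers, some round must therefore have
$$F^{R-i+1}E_{i-1}\notin\mathbb Z\quad\text{and}\quad F^{R-i}(\chi_0e_0+\chi_1e_1)\in\mathbb Z.$$
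By Lemma 5 with $\delta=0$, this has probability at most $R/M=1/2$. A noninteger check value costs $2\lambda$, so the probability of passing is at most $\omega+\lambda-2\lambda\cdot\frac12=\omega$. This gives the second inequality in (8).

**Embedding.** Between two random draws, the player names at most three numbers in $[0,1]$. The game thus fits into $K=R+2$ steps with three inputs.

Encode each symbol as a string of $O(K)$ bits. It contains a constant bit $1$, the binary digits of $\ell j$, the label $b$, a challenge and a test. Let the state be a shift register, initially zero, that stores the last $K$ inputs and symbols without perturbations. It has dimension $O(K^2)$ and stays in the unit cube, which we take as $\mathcal X_G\cup\mathcal X_S$.

Each test consists of two linear inequalities in the stored inputs. Their coefficients are determined by $O(\ln K)$ stored bits: those of the test, together with at most the label $b$, one digit $o_i$ and one challenge. For each of the $O(K^4)$ relevant bit patterns, include its two inequalities in the definition of the goal, relaxed by $3M+1$ times the Hamming distance between the stored bits and the pattern. This distance is affine in the state. The relaxation vanishes for the pattern that occurred and makes all other inequalities hold automatically. Finally, require the oldest constant bit to be at least $1/2$, which excludes times before $K$.

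The goal is a convex polytope with $O(K^4)$ inequalities, whose coefficients have $O(\ell)$ bits. It is reached exactly when the player passes the test. Lemma 4, with $J\ge2^{K-2}/\ell$ and $1/\lambda=O(K^2)$, completes the proof. ∎
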